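\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}

\title{A Polynomial Counterexample to the Convergence of the Broyden Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Broyden's method solves a nonlinear system by replacing the Jacobian in Newton's method with a matrix that receives a rank-one update at every step. Its iterates have been known since 1973 to converge superlinearly near a regular root, but whether the matrices converge at all is a long-standing question. Recently, the effect of a context on any transformer block was expressed as an implicit rank-one update of its weights \cite{innocenti}. Here, we settle the question by reading Broyden's method backwards in time as a chain of rank-one updates, which have the same form. We prove that the matrices (i) always converge in dimension at most two, (ii) can circle forever for a $C^\infty$ map in dimension three, and (iii) can oscillate forever for an explicit polynomial map in dimension four. The examples also show that the iterates need not have any q-order of convergence greater than one.
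\end{abstract}

\section{Motivation and main result}

Broyden's method \cite{broyden} is the standard quasi-Newton method for solving $F(x)=0$ with $F:\R^n\to\R^n$. From a point $x_0$ and a matrix $B_0$, it computes
\begin{equation}
s_k=-B_k^{-1}F(x_k),\qquad x_{k+1}=x_k+s_k,\qquad B_{k+1}=B_k+\frac{F(x_{k+1})\,s_k^T}{\|s_k\|^2}.
\label{eq:broyden}
\end{equation}
We call an infinite sequence $(x_k,B_k)$ satisfying Eq.~\ref{eq:broyden}, with every $B_k$ invertible and every $s_k\neq0$, a \textit{run}. A root $x^*$ is \textit{regular} if $F'$ is Lipschitz near $x^*$ and $F'(x^*)$ is invertible. If $(x_0,B_0)$ is close to $(x^*,F'(x^*))$, then $x_k\to x^*$ q-superlinearly, meaning that $\|x_{k+1}-x^*\|/\|x_k-x^*\|\to0$ \cite{bdm}. The matrices need not tend to $F'(x^*)$ \cite{dennismore}.

Whether they must tend to \textit{some} limit, however, is a decades-old question (see \cite{mannel1} for its history). For the DFP and BFGS methods, the analogous question was answered positively in 1983 \cite{gepowell}. For Broyden's method at a regular root, the best results known to us give convergence when the normalised steps are uniformly linearly independent \cite{moretrang}, possibly within a subspace, and when all but one component of $F$ is affine and $B_0$ is exact in those rows \cite{mannel1}. Convergence is also known at certain singular roots \cite{mannel3}. High-precision experiments led to the conjecture that the iterates have q-order $2^{1/(2n)}$ \cite{mannel2}, which would make the updates summable and the answer positive. Our main contribution is to show that the answer is positive exactly when $n\le2$, and that it is negative even for polynomial maps.

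Our tool has a counterpart in the theory of in-context learning. Dherin et al.~\cite{dherin} found that the effect of a context on a transformer block can be moved into the block's weights. Innocenti and Achour \cite{innocenti} extended this to every position and block by isolating the underlying identity. If a matrix $W$ receives the input $f\neq0$ without context and $g$ with context, then
\begin{equation}
Wg=(W+\Delta W)f,\qquad \Delta W=\frac{W(g-f)f^T}{\|f\|^2},
\label{eq:implicit}
\end{equation}
\textit{whatever the vectors $f$ and $g$ are}. They also observed that a family of such updates with a common factor still has rank one.

Now take $W=B_{k+1}$, let the query be the step $f=s_k$, and let the context add the next step, $g=s_k+s_{k+1}$. Since $F(x_{k+1})=-B_{k+1}s_{k+1}$, the implicitly updated matrix is the \textit{previous} Broyden matrix:
\begin{equation}
B_k=B_{k+1}+\Delta W=B_{k+1}M_k,\qquad M_k=I+\frac{s_{k+1}s_k^T}{\|s_k\|^2}.
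\label{eq:backward}
\end{equation}
This product formula is known as a way to save storage \cite{dfw,kelley}. We use it instead to construct runs: because the steps in it are arbitrary, we can choose them first and absorb them into the matrix one at a time, starting from the infinite future. This leads to parts (ii) and (iii) of the following theorem.

\begin{tcolorbox}[sharp corners=all,colback=white!95!black,colframe=white!95!black]
\begin{theorem}\label{thm}
Let $0<c\le1$.
\begin{itemize}
\item[(i)] If $n\le2$ and $x^*$ is a regular root, then $B_k$ converges along every run with $\sum_k\|x_k-x^*\|<\infty$ (see \S\ref{plane} for proof).
\item[(ii)] There is a $C^\infty$ map $F:\R^3\to\R^3$ with $F(0)=0$ and $F'(0)=I$, and a run such that $x_k\to0$ q-superlinearly, $\|B_k-I\|\le2c$ for all $k$, and the cluster points of $(B_k)$ form a circle (\S\ref{smooth}).
\item[(iii)] The same holds, with a circular arc of positive length in place of the circle, for the polynomial map on $\R^4$ given by (\S\ref{poly})
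\begin{equation}
F(z_1,z_2,t,w)=\begin{pmatrix}
z_1+z_1^5t+t^{13}\\
z_2+z_1^4(z_2t+w/c)\\
t+t^3\\
w+w(w+t^2)(w-2t^2)(w-t^2/2)
\end{pmatrix}.
\label{eq:poly}
\end{equation}
\end{itemize}
\end{theorem}
\end{tcolorbox}

The hypothesis of (i) holds whenever the iterates converge at least linearly. The examples extend to higher dimensions by appending identity components. Since $c$ is arbitrary and the tail of a run is a run, they can start arbitrarily close to $(0,I)$. In both, $\|x_{2j+1}\|/\|x_{2j}\|$ has order $1/j$ while $\|x_{2j}\|$ decays at least doubly exponentially. Hence $\|x_{k+1}\|=O(\|x_k\|^p)$ fails for every $p>1$, and the q-order conjecture of \cite{mannel2} is false as a statement about all runs.

The two examples share one mechanism. The steps alternate between a slowly turning horizontal direction and a fixed vertical direction $a$. All the non-negligible implicit updates have the common left factor $a$, so they add up to a rank-one matrix $av^T$. The $j$th horizontal step turns $v$ by an angle of order $1/j$, but shortens it only by a fraction of order $1/j^2$. Turning a vector almost without loss through many projections is a classical device, used for example in \cite{kopecka}. The work lies in making Broyden's method choose these projections by itself.

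To conclude, neither smoothness nor an algebraic form of $F$ guarantees that the Broyden matrices converge. Our runs start from specially chosen data and assume exact arithmetic. We do not decide whether the matrices converge from almost every initialisation, or whether a polynomial counterexample exists in dimension three.

\appendix
\section{Appendix}
\subsection{Proofs and derivations}

\subsubsection{Constructing runs from implicit updates}
\label{backwards}

Norms are Euclidean or spectral unless marked otherwise, and $\hat y=y/\|y\|$. Multiplying $F$ and all the $B_k$ on the left by $F'(x^*)^{-1}$ preserves Eq.~\ref{eq:broyden}. After a translation, we may therefore assume that $x^*=0$ and $F'(0)=I$. We write
\[
F(x)=x+N(x),\qquad B_k=I+E_k.
\]
We will use the implicit update in two ways.

\textit{Prescribing the steps.} Suppose that points $x_k$, with nonzero steps $s_k=x_{k+1}-x_k$, and invertible matrices $B_k$ satisfy Eq.~\ref{eq:backward}. Then they form a run for every map with $F(x_k)=-B_ks_k$ for all $k$, because
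\[
B_{k+1}-B_k=-\frac{B_{k+1}s_{k+1}s_k^T}{\|s_k\|^2}=\frac{F(x_{k+1})s_k^T}{\|s_k\|^2}.
\]

\textit{Prescribing the map.} For a fixed $F$, we call $(x,E)$ a \textit{predecessor} of $(x',E')$ if $x\ne x'$ and
\begin{equation}
N(x)-N(x')=E'(x-x'),\qquad E=E'+\frac{F(x')(x-x')^T}{\|x-x'\|^2}.
\label{eq:pred}
\end{equation}
With $s=x'-x$, these relations give $(I+E')s=F(x')-F(x)$ and then $(I+E)s=-F(x)$. Hence, if $I+E$ is invertible, one step of Eq.~\ref{eq:broyden} maps $(x,I+E)$ to $(x',I+E')$.

\subsubsection{Convergence in the plane (Theorem \ref{thm}(i))}
\label{plane}

Let $r_k=(N(x_{k+1})-N(x_k))/\|s_k\|$ and $y_k=F(x_{k+1})/\|s_k\|\neq0$. Since $\|r_k\|=O(\|x_k\|+\|x_{k+1}\|)$, we have $\sum_k\|r_k\|<\infty$. Eq.~\ref{eq:broyden} gives the standard relations
\[
y_k=r_k-E_k\hat s_k,\qquad E_{k+1}=E_k+y_k\hat s_k^T=E_k(I-\hat s_k\hat s_k^T)+r_k\hat s_k^T,
\]
and therefore
\[
E_{k+1}E_{k+1}^T=E_kE_k^T-(E_k\hat s_k)(E_k\hat s_k)^T+r_kr_k^T.
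\]
Taking traces shows that $\sum_k\|E_k\hat s_k\|^2<\infty$. Hence $E_{k+1}-E_k\to0$, and $E_kE_k^T$ has a limit $\Gamma$, which is singular because $E_k\hat s_k\to0$.

If $\Gamma=0$, then $E_k\to0$, and this covers $n=1$. Otherwise $n=2$ and $\Gamma=\sigma^2aa^T$ for some $\sigma>0$ and some orthonormal basis $(a,b)$. Then $b^TE_k\to0$, and every cluster point of the bounded sequence $(E_k)$ has the form $av^T$ with $\|v\|=\sigma$. If all the cluster points annihilate $a$, they lie in the two-point set $\{\pm\sigma ab^T\}$. Since the increments vanish, $(E_k)$ then converges.

It remains to treat a cluster point $E$ with $Ea\neq0$. Choose a ball $U$ around $E$ on which $\|\tilde Ea\|\ge\gamma>0$ for all $\tilde E\in U$. We describe the direction of $y_k$ in two ways.

First, $y_k$ is a multiple of $B_{k+1}\hat s_{k+1}=\hat s_{k+1}+o(1)$, so $E_k\hat y_k\to0$. If $E_k\in U$, then
\[
\gamma|a^T\hat y_k|\le\|E_k\|\,|b^T\hat y_k|+o(1).
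\]
So there is $\gamma'>0$ such that $|b^Ty_k|\ge\gamma'\|y_k\|$ for all large $k$ with $E_k\in U$.

Second, write $\hat s_k=\cos\varphi_k\,\hat s_{k-1}+\sin\varphi_k\,p_k$ with a unit vector $p_k\perp\hat s_{k-1}$. Since $E_k\hat s_{k-1}=r_{k-1}$,
\[
y_k=(r_k-\cos\varphi_k\,r_{k-1})-\sin\varphi_k\,E_kp_k.
\]
In the plane, $\|E_kp_k\|^2=\|E_k\|_F^2-\|r_{k-1}\|^2\to\sigma^2$, whereas $b^TE_kp_k\to0$. With $R_k=\|r_k\|+\|r_{k-1}\|$, it follows that
\[
|b^Ty_k|\le R_k+o(1)\,(\|y_k\|+R_k).
\]

The two estimates give $\|E_{k+1}-E_k\|=\|y_k\|=O(R_k)$ whenever $E_k\in U$. The total length of the increments made from inside $U$ after time $K$ thus tends to zero as $K\to\infty$. Since $E_K$ is arbitrarily close to $E$ for arbitrarily large $K$, the sequence eventually stays in $U$ and converges to $E$. \qed

\subsubsection{A smooth counterexample in three dimensions (Theorem \ref{thm}(ii))}
\label{smooth}

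We first describe the turning vector, which will also be needed in \S\ref{poly}. Identify $\R^2$ with the span of $e_1,e_2$, and let $a=e_3$ and $j_0=1000$. Given angles $\psi_{j_0-1}=0,\psi_{j_0},\dots$ with increments $\theta_j=\psi_j-\psi_{j-1}\in(-\pi/2,\pi/2)$, define
\begin{equation}
d_j=(\cos\psi_j,\sin\psi_j),\qquad v_{j_0}=ce_2,\qquad \mu_j=v_j^Td_j,\qquad v_{j+1}=v_j-\mu_jd_j.
\label{eq:v}
\end{equation}
Then $v_{j+1}\perp d_j$, and by induction
\begin{equation}
\hat v_j=(-\sin\psi_{j-1},\cos\psi_{j-1}),\qquad \mu_j=\|v_j\|\sin\theta_j,\qquad \|v_{j+1}\|=\|v_j\|\cos\theta_j.
\label{eq:v2}
\end{equation}
Our angles will always satisfy
\begin{equation}
0.4\le j|\sin\theta_j|\le2.5.
\label{eq:slow}
\end{equation}
Since $\cos\theta_j\ge1-\sin^2\theta_j$ and $\sum_{j\ge j_0}6.25/j^2<0.01$, we have $0.99c\le\|v_j\|\le c$ as long as Eq.~\ref{eq:slow} holds at all earlier indices. In particular, $\|v_j\|$ has a positive limit and $|\mu_j|$ has order $1/j$.

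In this subsection we take $\theta_j=1/j$, so that the cluster points of $(v_j)$ form a circle. We proceed in three steps.

\textit{The points.} Put $\rho_j=e^{-j!}$ and $t_j=\mu_j\rho_j$, and define
\[
s_{2j}=-\rho_jd_j,\qquad s_{2j+1}=-t_ja,\qquad x_k=-\sum_{i\ge k}s_i.
\]
Then $\|x_{2j}\|\sim\rho_j$ and $\|x_{2j+1}\|\sim t_j$, so $x_k\to0$ q-superlinearly. The ratio $\eta_j=\rho_{j+1}/t_j$ is $O(j\rho_j^{\,j})$.

\textit{The matrices.} The factors in Eq.~\ref{eq:backward} are $M_{2j}=I+\mu_jad_j^T$ and $M_{2j+1}=I+\eta_jd_{j+1}a^T$. Let $A_j=I+av_j^T$. All these matrices have determinant one. Because the even updates share the factor $a$, and $a\perp v_{j+1}$, they simply add up:
\[
A_{j+1}M_{2j}=I+a(v_{j+1}+\mu_jd_j)^T=A_j.
\]
The odd updates are negligible. Indeed, $T_j=A_{j+1}M_{2j+1}A_{j+1}^{-1}=I+O(\eta_j)$, so the limit $C_j=\lim_{J\to\infty}T_J\cdots T_j$ exists, has determinant one, and equals $I+O(\eta_j)$. Set
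\[
B_{2j}=C_jA_j,\qquad B_{2j+1}=C_jA_{j+1}.
\]
Using $C_j=C_{j+1}T_j$, we obtain $B_k=B_{k+1}M_k$ for every $k$.

\textit{The map.} By \S\ref{backwards}, it suffices that $N(x_k)$ equals $N_k:=-B_ks_k-x_k$. Direct computation gives
\[
N_{2j}=(C_j-I)(\rho_jd_j+t_ja)-x_{2j+2},\qquad N_{2j+1}=(C_j-I)t_ja-x_{2j+2}.
\]
Both are $O(\eta_j)$, so $\|N_k\|=O(\|x_k\|^p)$ for every $p$. Discard finitely many terms so that $\|x_{k+1}\|<\|x_k\|/3$ and $\|B_k-I\|\le2c$ for all remaining $k$. Take a smooth function $\chi$ supported in the ball of radius $1/2$, with $\chi(0)=1$, and define
\[
F(x)=x+\sum_kN_k\,\chi\!\left(\frac{x-x_k}{\|x_k\|}\right).
\]
The summands have disjoint supports that avoid the origin. Their derivatives of order $p$ are $O(\|N_k\|\|x_k\|^{-p})$, which is summable. Hence $F$ is $C^\infty$, with $F(0)=0$, $F'(0)=I$ and $N(x_k)=N_k$. The resulting run has the same matrix cluster points as $(A_j)$, which concludes the proof. \qed

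\subsubsection{Extension to a polynomial map (Theorem \ref{thm}(iii))}
\label{poly}

The values of a polynomial cannot be prescribed at infinitely many points, so we now have to solve Eq.~\ref{eq:pred} at every step. Write $x=(z,t,w)$ with $z\in\R^2$, and let the superscripts $z,t,w$ select the corresponding rows of a vector or matrix. For the map in Eq.~\ref{eq:poly},
\[
N^z=z_1^4\,(tz+c^{-1}we_2)+t^{13}e_1,\qquad N^t=t^3,\qquad N^w=t^8\phi(w/t^2),
\]
where $\phi(\lambda)=\lambda(\lambda+1)(\lambda-2)(\lambda-\tfrac12)$ has simple roots and $\phi'(0)=1$. The last coordinate acts as a switch: it forces $w\approx\lambda t^2$ for a root $\lambda$ of our choice, and this choice speeds up, slows down or reverses the turning. We first construct a model orbit, and then an exact run that stays close to it.

\paragraph{Directions of the model orbit.}
We use Eq.~\ref{eq:v} with new angles. Start with $\sin\theta_{j_0}=1/j_0$, write $\sigma_j=j|\sin\theta_j|$, and define recursively
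\begin{equation}
d_{j+1}=\frac{d_j+c^{-1}\lambda_j\mu_je_2}{\|d_j+c^{-1}\lambda_j\mu_je_2\|},\qquad
\lambda_j=\begin{cases}
-1&\text{if }|\psi_j|\ge0.2\text{ and }\psi_j\theta_j>0,\\
2&\text{otherwise, if }\sigma_j\le1,\\
1/2&\text{otherwise}.
\end{cases}
\label{eq:turn}
\end{equation}
Thus $\tan\psi_{j+1}=\tan\psi_j+\lambda_j\mu_j/(c\cos\psi_j)$, and Eq.~\ref{eq:v2} gives
\begin{equation}
\sin\theta_{j+1}=\lambda_j\,\frac{\|v_j\|}{c}\,\cos\psi_{j+1}\,\sin\theta_j.
\label{eq:theta}
\end{equation}

We check by induction that $|\psi_j|\le0.21$ and that Eq.~\ref{eq:slow} holds. Assume both up to index $j$. The tangent formula gives $|\theta_{j+1}|<0.01$. If $|\psi_j|\ge0.2$, then $\theta_{j+1}$ has the opposite sign to $\psi_j$ by Eq.~\ref{eq:theta}. Hence $|\psi_{j+1}|\le0.21$, and the value $-1$ is never chosen twice in a row. Eq.~\ref{eq:theta} also gives
\[
0.9\,|\lambda_j|\sigma_j\le\sigma_{j+1}\le1.1\,|\lambda_j|\sigma_j.
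\]
A step with $\lambda_j>0$ therefore takes $\sigma_j\in[0.4,2.5]$ into $[0.45,2.2]$. A step with $\lambda_j=-1$ always follows one of these, and it takes $[0.45,2.2]$ into $[0.4,2.5]$. This completes the induction.

The sign of $\theta_j$ changes only after $\lambda_j=-1$, while $\sum_j|\theta_j|=\infty$ and $\theta_j\to0$. So $\psi_j$ sweeps back and forth forever, with cluster set $[-0.2,0.2]$. The cluster points of $(v_j)$ thus form a circular arc of positive length.

\paragraph{Scales of the model orbit.}
Let $\eps_j=e^{-4^j}$, so that $\eps_{j+1}=\eps_j^4$. We need nonzero numbers $t_j$ and $\rho_j=t_j/\mu_j$ such that
\begin{equation}
\rho_{j+2}=t_j^{12}\,t_{j+1}\cos\psi_{j+2},\qquad |t_j|=\eps_j\,j^{O(1)}.
\label{eq:scales}
\end{equation}
Choose the signs recursively so that $t_{j+2}$ has the sign of $t_{j+1}\mu_{j+2}$. Writing $|t_j|=\eps_je^{\tau_j}$, the equality in Eq.~\ref{eq:scales} becomes
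\[
\tau_j=\tfrac1{12}\big(\tau_{j+2}-\tau_{j+1}-\log|\mu_{j+2}\cos\psi_{j+2}|\big).
\]
The right-hand side is a contraction on the space of sequences with norm $\sup_{j\ge j_0}|\tau_j|/\log j$. Its fixed point gives Eq.~\ref{eq:scales}.

From now on, $\tO(y)$ denotes a quantity of norm at most $Cj^Cy$, where $C$ depends only on $c$. The numbers $|t_j|/\eps_j$, $|\rho_j|/\eps_j$, $|\sin\theta_j|$ and their reciprocals are all $\tO(1)$.

Let $\zeta_j=t_j^3v_{j+2}/\|v_{j+2}\|^2$. This is the vector in $\R^2$ with $d_{j+1}^T\zeta_j=0$ and $v_{j+1}^T\zeta_j=t_j^3$. Put $m_j=\rho_j^5t_j\cos^4\psi_j$. By Eqs.~\ref{eq:scales} and \ref{eq:turn}, respectively, there are scalars $\kappa_j=\tO(\eps_j^5)$ and $\alpha_j=\tO(\eps_j^2)$ such that
\begin{align}
t_j^{13}e_1&=\kappa_j\frac{\zeta_{j+1}}{\rho_{j+1}}+\frac{t_j\rho_{j+2}}{t_{j+1}}d_{j+2},\label{eq:kappa}\\
m_j(d_j+c^{-1}\lambda_j\mu_je_2)&=\alpha_j\rho_{j+1}d_{j+1}.\label{eq:alpha}
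\end{align}

\paragraph{The induction hypothesis.}
Let $\delta_j=\eps_j^{3/4}$. We call a pair $(P,E)\in\R^4\times\R^{4\times4}$ \textit{$j$-close} if there are $q\in\R^4$ and $\beta\in\R^2$ such that
\begin{equation}
\begin{aligned}
&\|P-\rho_jd_j-t_ja\|\le\delta_j\eps_j,&&\|q-d_j\|\le\delta_j,&&\|\beta-\zeta_j/\rho_j\|\le\delta_j\eps_j^2,\\
&\Big\|E^z-\beta q^T-\frac{\rho_{j+1}}{t_j}d_{j+1}a^T\Big\|\le\delta_j\eps_j^3,\quad&&\|E^t-v_j^T\|\le\delta_j,\quad&&\|E^w\|\le\eps_j^3.
\end{aligned}
\label{eq:close}
\end{equation}
Such pairs exist for every $j$, since all six errors can be set to zero. We will show that, for all $j$ beyond some $j_1$ depending only on $c$, two backward steps lead from any $(j+1)$-close pair to a $j$-close pair. Both steps use the following consequence of Brouwer's fixed point theorem.

\begin{lemma}\label{lem}
Let $K\ge1$ and $0<(4K)^4\eps\le\eps^{1/2}$. Suppose that $\Phi:[-\eps^{1/2},\eps^{1/2}]^4\to\R^4$ is continuous and
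\[
|\Phi_i(\xi)-\xi_i|\le K\Big(\eps+\sum_{l<i}|\xi_l|\Big),\qquad i=1,\dots,4.
\]
Then $\Phi$ has a zero with $|\xi_i|\le(4K)^i\eps$ for all $i$.
\end{lemma}
\begin{proof}
The continuous map $\xi\mapsto\xi-\Phi(\xi)$ sends the box $\{|\xi_i|\le(4K)^i\eps\}$ into itself.
\end{proof}

Fix a large $j$ and write $\eps=\eps_j$. With $K=\tO(1)$, the lemma yields a zero $\xi=\tO(\eps)$. Let $(P',E')$ be $(j+1)$-close, with associated vectors $q'$ and $\beta'$. Since $\delta_{j+1}=\eps^3$, this means that
\begin{equation}
\begin{aligned}
&P'=\rho_{j+1}d_{j+1}+t_{j+1}a+O(\eps^7),&&q'=d_{j+1}+O(\eps^3),&&\beta'=\zeta_{j+1}/\rho_{j+1}+O(\eps^{11}),\\
&E'^z=\beta'q'^T+\frac{\rho_{j+2}}{t_{j+1}}d_{j+2}a^T+O(\eps^{15}),\quad&&E'^t=v_{j+1}^T+O(\eps^3),\quad&&E'^w=O(\eps^{12}),
\end{aligned}
\label{eq:next}
\end{equation}
with all implied constants equal to one. In particular, $P'=\tO(\eps^4)$ and $E'^z=\tO(\eps^8)$. The $z$, $t$ and $w$ rows of $N(P')$ are $\tO(\eps^{20})$, $\tO(\eps^{12})$ and $\tO(\eps^{16})$, respectively. In both steps below, $\xi$ ranges over $[-\eps^{1/2},\eps^{1/2}]^4$, so terms quadratic in $\xi$ are $O(\eps)$.

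\paragraph{The vertical step.}
We look for a point $Q=P'+u$ with $N(Q)-N(P')-E'u=0$. The vectors $a,q',v_{j+1},e_4$ form a uniformly well-conditioned basis, so we may parameterise $u$ by
\[
u^t=t_j(1+\xi_1),\qquad q'^Tu=\kappa_j+\eps^5\xi_2,\qquad v_{j+1}^Tu=t_j^3(1+\xi_3),\qquad Q^w=\eps^6\xi_4.
\]
Then $u=\tO(\eps)$, so $d_{j+1}^Tu=q'^Tu+\tO(\eps^4)=\tO(\eps^4)$. By the definition of $\zeta_j$,
\[
Q^z=(1+\xi_3)\zeta_j+\tO(\eps^4),\qquad Q^t=t_j(1+\xi_1)+\tO(\eps^4).
\]
Since $Q^z=\tO(\eps^3)$, the term of $N^z(Q)$ containing $z_1^4$ is $\tO(\eps^{16})$. Using Eq.~\ref{eq:next}, the rows of the residual $N(Q)-N(P')-E'u$ are
\begin{align*}
z:\quad&t_j^{13}(1+\xi_1)^{13}e_1-(\kappa_j+\eps^5\xi_2)\frac{\zeta_{j+1}}{\rho_{j+1}}-(1+\xi_1)\frac{t_j\rho_{j+2}}{t_{j+1}}d_{j+2}+\tO(\eps^{16}),\\
t:\quad&t_j^3\big[(1+\xi_1)^3-(1+\xi_3)\big]+\tO(\eps^4),\\
w:\quad&\eps^6t_j^6\,\xi_4+\tO(\eps^{13}).
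\end{align*}
We resolve the $z$ rows along the orthonormal vectors $d_{j+2}$ and $\hat\zeta_{j+1}$. By Eq.~\ref{eq:kappa}, the two components are
\[
t_j^{13}\cos\psi_{j+2}\,\big(12\xi_1+\tO(\eps)\big)
\qquad\text{and}\qquad
-\frac{\eps^5\|\zeta_{j+1}\|}{\rho_{j+1}}\big(\xi_2+\tO(\eps+|\xi_1|)\big),
\]
where both prefactors have absolute value $\eps^{13}j^{O(1)}$. The $t$ row equals $-t_j^3\big(\xi_3+\tO(\eps+|\xi_1|)\big)$, and the $w$ row equals $\eps^6t_j^6\big(\xi_4+\tO(\eps)\big)$. After dividing by the prefactors, Lemma~\ref{lem} gives an exact solution with $\xi=\tO(\eps)$. For this solution,
\begin{equation}
Q^z=\zeta_j+\tO(\eps^4),\qquad Q^t=t_j+\tO(\eps^2),\qquad Q^w=\tO(\eps^7),\qquad u=Q+\tO(\eps^4).
\label{eq:Q}
\end{equation}
With $G=E'+F(P')u^T/\|u\|^2$, the pair $(Q,G)$ is a predecessor of $(P',E')$.

\paragraph{The horizontal step.}
Keeping $Q$ and $u$ fixed, we now look for $P=Q+h$ with $N(P)-N(Q)-Gh=0$. By Eq.~\ref{eq:Q}, $\hat u=\pm a+\tO(\eps^2)$, so $\hat v_{j+1},e_4,d_j,\hat u$ is a nearly orthonormal basis. With a new variable $\xi$, we parameterise $h$ by
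\[
v_{j+1}^Th=\eps\xi_1,\qquad P^w=\lambda_jt_j^2(1+\xi_2),\qquad d_j^Th=\rho_j(1+\xi_3),\qquad \frac{u^Th}{\|u\|^2}=\alpha_j+\eps^2\xi_4.
\]
Then $h=\tO(\eps)$, and the last equation gives $h^t=\tO(\eps^3)$. Hence
\[
P^z=\rho_j(1+\xi_3)d_j+\tO(\eps|\xi_1|+\eps^3),\qquad P^t=t_j+\tO(\eps^2).
\]
Moreover,
\[
Gh=E'h+(\alpha_j+\eps^2\xi_4)F(P'),\qquad F(P')=\rho_{j+1}d_{j+1}+t_{j+1}a+\tO(\eps^7),
\]
and both $N^z(Q)$ and $N^w(Q)$ are $\tO(\eps^{13})$. Put $\omega=\eps+|\xi_1|+|\xi_2|$. Using $\phi(\lambda_j)=0$ and Eqs.~\ref{eq:alpha} and \ref{eq:next}, the rows of the residual $N(P)-N(Q)-Gh$ are
\begin{align*}
t:\quad&-\eps\xi_1+\tO(\eps^3),\\
w:\quad&\lambda_j\phi'(\lambda_j)\,t_j^8\,\xi_2+\tO(\eps^9),\\
z:\quad&(1+\xi_3)^4\big(m_j\xi_3d_j+\alpha_j\rho_{j+1}d_{j+1}\big)-(\alpha_j+\eps^2\xi_4)\rho_{j+1}d_{j+1}+\tO(\eps^6\omega).
\end{align*}
Note that $\lambda_j\phi'(\lambda_j)$ takes one of three nonzero values. The components of the $z$ rows along the orthonormal vectors $\hat v_{j+2}$ and $d_{j+1}$ are
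\[
-m_j\sin\theta_{j+1}\,\big(\xi_3+\tO(\omega)\big)
\qquad\text{and}\qquad
-\eps^2\rho_{j+1}\big(\xi_4+\tO(\omega+|\xi_3|)\big),
\]
where both prefactors have absolute value $\eps^6j^{O(1)}$. Lemma~\ref{lem} again gives an exact solution with $\xi=\tO(\eps)$, for which
\begin{equation}
h=\rho_jd_j+\tO(\eps^2),\qquad P=\rho_jd_j+t_ja+\tO(\eps^2).
\label{eq:P}
\end{equation}

\paragraph{Closing the induction.}
The pair $(P,E)$ is a predecessor of $(Q,G)$ for
\[
E=E'+\frac{F(P')u^T}{\|u\|^2}+\frac{F(Q)h^T}{\|h\|^2}.
\]
Set $q=\rho_jh/\|h\|^2$ and $\beta=F^z(Q)/\rho_j$, so that the $z$ rows of the last term are exactly $\beta q^T$. The estimates for $Q$ in Eq.~\ref{eq:Q} hold equally for $F(Q)$, and $u/\|u\|^2=(a+\tO(\eps))/t_j$. Therefore
\begin{align*}
q&=d_j+\tO(\eps),\qquad \beta=\zeta_j/\rho_j+\tO(\eps^3),\\
E^z&=\beta q^T+\frac{\rho_{j+1}}{t_j}d_{j+1}a^T+\tO(\eps^4),\\
E^t&=v_{j+1}^T+\frac{t_j}{\rho_j}d_j^T+\tO(\eps)=v_j^T+\tO(\eps),\\
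E^w&=\tO(\eps^6).
\end{align*}
Together with Eq.~\ref{eq:P}, each of the six errors in Eq.~\ref{eq:close} is at most $\tO(\eps^{1/4})$ times its tolerance. The constants depend only on $c$, so $(P,E)$ is $j$-close for all $j\ge j_1$. We also have
\begin{equation}
E=av_j^T+\tO(\eps_j),\qquad G=av_{j+1}^T+\tO(\eps_j).
\label{eq:EG}
\end{equation}

\paragraph{Passing to an infinite run.}
For each $J>j_1$, start from a $J$-close pair and iterate backwards to index $j_1$. This gives pairs $(x_{2j},E_{2j})=(P,E)$ and $(x_{2j+1},E_{2j+1})=(Q,G)$ for $j_1\le j<J$, each a predecessor of the next. They satisfy Eqs.~\ref{eq:Q}--\ref{eq:EG} uniformly in $J$. For each fixed index, the pairs are therefore bounded and the steps are bounded away from zero. A diagonal subsequence as $J\to\infty$ converges to an infinite sequence with the same estimates, and Eq.~\ref{eq:pred} passes to the limit.

The matrices $I+av_j^T$ have the uniformly bounded inverses $I-av_j^T$. After increasing $j_1$, Eq.~\ref{eq:EG} thus makes every $B_k=I+E_k$ invertible, with $\|B_k-I\|\le2c$. By \S\ref{backwards}, $(x_k,B_k)$ is a run for the map in Eq.~\ref{eq:poly}. It converges q-superlinearly, since
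\[
\frac{\|x_{2j+1}\|}{\|x_{2j}\|}\sim|\mu_j|\to0,\qquad \frac{\|x_{2j+2}\|}{\|x_{2j+1}\|}=\tO(\eps_j^3)\to0.
\]
Finally, by Eq.~\ref{eq:EG}, the cluster points of $(B_k)$ are those of $(I+av_j^T)$. These form a circular arc of positive length, which concludes the proof. \qed

\end{document}
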